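\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\ld}{\lambda^{\downarrow}}
\newcommand{\U}{\mathbb U}
\newcommand{\cU}{\overline{\mathbb U}}
\newcommand{\W}{\mathcal W}
\newcommand{\B}{\mathcal B}
\newcommand{\A}{\mathcal A}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Fid}{Fid}

\begin{document}
\title[Divergences between unitary orbits in von Neumann algebras]{Minimization of quantum divergences between unitary orbits in von Neumann algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Haagerup and St{\o}rmer computed the norm distance between the unitary orbits of two normal states of a von Neumann algebra. We study the same problem for quantum divergences, on $\sigma$-finite von Neumann algebras of any type.

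From the flow of weights we construct, for each normal state $\rho$, a classical state $\ld(\rho)$ which generalizes the decreasing list of eigenvalues. For every divergence $S$ obeying the data processing inequality, the minimum of $S$ over the norm-closed unitary orbits of $\rho$ and $\sigma$ exists and equals
\[
S\big(\ld(\rho)\,\|\,\ld(\sigma)\big).
\]
One commuting family of representatives attains all these minima at once. If the states are faithful and $S$ is a quantum $f$-divergence, such as Araki's relative entropy or a maximal $f$-divergence, the same value is the infimum over the orbits themselves. When $f$ is strictly convex and the minimum is finite, we determine all minimizers.

As applications, we find the best overlap of two bipartite pure states under local unitaries in Haag duality. For factors of type $\mathrm{III}_\lambda$, $0<\lambda<1$, we find the diameter of the state space in every quantum $f$-divergence and the worst-case fidelity of embezzlement.
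\end{abstract}
\maketitle

\section{Introduction}

A quantum divergence assigns to two states a number which measures how well they can be told apart and which no channel can increase. The classical models are the $f$-divergences
\[
S_f(p\|q)=\sum_x q(x)f\big(p(x)/q(x)\big),
\]
with $f$ convex. They have many quantum extensions, among them the standard, measured, maximal and hockey-stick $f$-divergences, which are available for normal states of von Neumann algebras \cite{CFLS,Hi,HMT}. For a divergence $S$ and normal states $\rho,\sigma$ of a von Neumann algebra $M$, we consider the problem
\begin{equation}\label{problem}
\inf_{u\in\U(M)}S(\rho\|u^*\sigma u).
\end{equation}
Its value is the part of the distinguishability that no unitary operation can remove.

For matrices, \eqref{problem} has been studied one family of divergences at a time. Examples are the works of Markham, Miszczak, Pucha{\l}a and \.Zyczkowski (\cite{MMPZ}, 2008, trace and Bures distances), of Zhang and Fei (\cite{ZF}, 2014, fidelity and relative entropy), and of Li and Yan (2025, hockey-stick $f$-divergences; see \cite{NNL}). Our starting point is the paper of Nguyen, Nguyen and Le (\cite{NNL}, 2026) on maximal $f$-divergences. In each case the answer is the classical divergence of the two decreasing lists of eigenvalues. In semifinite factors, spectral scales replace these lists in formulas for distances between orbits; see \cite{HN} and \cite[Appendix A]{LSWW2}.

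The algebras of quantum field theory and of infinite systems at positive temperature are typically of type III. Their states have no density operators, and hence no eigenvalues. Here \eqref{problem} is understood for the norm. Connes and St{\o}rmer (\cite{CS}, 1978) proved that its value is zero in type $\mathrm{III}_1$. Connes, Haagerup and St{\o}rmer (\cite{CHS}, 1985) found its largest value in type $\mathrm{III}_\lambda$. Haagerup and St{\o}rmer (\cite{HS}, 1990) then attached to each state a probability density $D_\rho$ on the flow of weights and proved that
\begin{equation}\label{HSformula}
\inf_{u\in\U(M)}\|\rho-u^*\sigma u\|=\|D_\rho-D_\sigma\|_1 .
\end{equation}
This formula underlies the recent theory of embezzlement of entanglement \cite{LSWW1}. Longo, van Luijk, Stottmeister and Wilming (\cite{LLSW}, 2026) showed that, for faithful states, \eqref{problem} vanishes for the relative entropy exactly when it vanishes for the norm. To our knowledge, there has been no formula in type III for its nonzero values, even for the relative entropy or the fidelity.

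The obvious analogue of \eqref{HSformula} is false. For matrices, $D_\rho(x)$ counts the eigenvalues larger than $x$. For $\rho=\operatorname{diag}(2/3,1/3)$ and $\sigma=\operatorname{diag}(1/2,1/2)$, the relative entropy of $D_\rho$ with respect to $D_\sigma$ is therefore infinite.

We construct instead an abelian algebra $\W$, canonically attached to any $\sigma$-finite $M$, and states $\ld(\rho)$ on $\W$, for which
\begin{equation}\label{answer}
\inf_{u\in\U(M)}S(\rho\|u^*\sigma u)=S\big(\ld(\rho)\|\ld(\sigma)\big).
\end{equation}
We prove \eqref{answer} for faithful states and all quantum $f$-divergences, and for arbitrary normal states and all norm-continuous divergences. If both orbits are replaced by their norm closures, the formula holds for all normal states and all divergences, and the minimum is attained.

The proof has three ingredients. The lower bound comes from an explicit measurement. It is built by lattice operations in the continuous core of $M$, and a scaling symmetry forces it to lie in $M$ itself. This is a dimension-free counterpart of the subspace intersection arguments that go back to Wielandt \cite{Wi}. The upper bound comes from diagonalizing all normal states simultaneously, up to approximate unitary equivalence. Finally, divergences are in general discontinuous, so returning from closed orbits to orbits requires a strong form of approximation. For this we prove a weighted version of the order approximation theorem of \cite{LLSW}.

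Section \ref{sec:prelim} fixes notation and states the known results that we use. Section \ref{sec:main} defines $\ld$ and gives the theorems with their applications. The proofs occupy Section \ref{sec:proofs}, and Section \ref{sec:conclusion} compares the results with earlier work.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

All von Neumann algebras are assumed to be $\sigma$-finite, that is, to have a faithful normal state. This includes every von Neumann algebra on a separable Hilbert space. All states are normal. We refer to \cite{Ta} for the general theory.

We write $M_*^+$ for the positive normal functionals, $s(\rho)$ for the support of $\rho$, and $x\rho y$ for the functional $a\mapsto\rho(yax)$. The centralizer of $\rho$ is $\{x\in M:x\rho=\rho x\}$. The unitary group of $M$ is $\U(M)$, and $\cU_\rho$ is the norm closure of $\{u^*\rho u:u\in\U(M)\}$. The notation $\pm\alpha\le\omega$ means $-\omega\le\alpha\le\omega$. The words increasing and decreasing are used in the weak sense.

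For a projection $p$ we put $p^\perp=1-p$. We will use Kaplansky's formula
\[
p\vee q-q\ \sim\ p-p\wedge q,
\]
where $\sim$ is Murray--von Neumann equivalence.

\subsection{Divergences and comparison of classical pairs}

A \emph{channel} from $M_1$ to $M_2$ is the predual of a normal unital completely positive map $M_2\to M_1$. We write $(\rho_1,\sigma_1)\succeq(\rho_2,\sigma_2)$ if one channel sends $\rho_1$ to $\rho_2$ and $\sigma_1$ to $\sigma_2$.

Let $f:(0,\infty)\to\mathbb R$ be convex. The function $F(x,y)=yf(x/y)$ is jointly convex. We extend it by $F(0,y)=yf(0^+)$, $F(x,0)=x\lim_{t\to\infty}f(t)/t$ and $F(0,0)=0$. For states $P,Q$ of an abelian algebra $L^\infty(\mu)$ with densities $p,q$, put $S_f(P\|Q)=\int F(p,q)\,d\mu$.

\begin{definition}
A \emph{divergence} is a function $S$ on pairs of states of von Neumann algebras, with values in $(-\infty,+\infty]$, such that
\[
(\rho_1,\sigma_1)\succeq(\rho_2,\sigma_2)\quad\Longrightarrow\quad S(\rho_1\|\sigma_1)\ge S(\rho_2\|\sigma_2).
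\]
A \emph{quantum $f$-divergence} is any divergence that agrees with $S_f$ on abelian algebras. We denote it by $S_f$ as well.
\end{definition}

The standard and maximal $f$-divergences with $f$ operator convex are examples, and so are the measured $f$-divergences \cite{Hi}. The norm $\|\rho-\sigma\|$ is an example with $f(x)=|x-1|$. If $\Fid$ denotes the unsquared fidelity, $-\Fid$ is an example with $f(x)=-\sqrt x$. R\'enyi divergences of order $\alpha\in(0,\infty)\setminus\{1\}$ that obey data processing are increasing functions of examples with $f(x)=\pm x^\alpha$.

Put $E_t(\rho\|\sigma)=\max\{\rho(a)-t\sigma(a):0\le a\le1\}$. This is a continuous function of $t>0$, and the maximum is attained at the support of $(\rho-t\sigma)_+$.

\begin{lemma}\label{lem:classical}
For states of abelian von Neumann algebras the following hold.
\begin{enumerate}
\item[(i)] \textup{(Blackwell's theorem \cite{Bl,To})} $(P_1,Q_1)\succeq(P_2,Q_2)$ if and only if $E_t(P_1\|Q_1)\ge E_t(P_2\|Q_2)$ for all $t>0$.
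\item[(ii)] \textup{(See \cite{LV})} If $f''$ is the second derivative of $f$, regarded as a measure, then
\[
S_f(P\|Q)=f(1)+\int_{(0,\infty)}\big[E_t(P\|Q)-(1-t)_+\big]\,f''(dt).
\]
\end{enumerate}
\end{lemma}

\subsection{The core and the Haagerup--St{\o}rmer theorem}

Let $N\supset M$ be the continuous core of $M$ and $\tau$ its canonical trace. We parametrize the dual action $(\theta_t)_{t>0}$ multiplicatively, so that $\tau\circ\theta_t=t\tau$. Its fixed point algebra is $M$.

Haagerup's correspondence $\rho\mapsto h_\rho$ is an additive bijection from $M_*^+$ onto the positive $\tau$-measurable operators $h$ with $\theta_t(h)=th$ for all $t$. It preserves supports, and $h_{x\rho x^*}=xh_\rho x^*$ for $x\in M$; see \cite{Te}. The projections $e_\rho=1_{(1,\infty)}(h_\rho)$ satisfy (see \cite{HS})
\begin{equation}\label{core}
\tau(e_\rho x)=\rho(x)\quad(x\in M),\qquad \theta_t(e_\rho)=e_{t\rho},\qquad e_{t\rho}\uparrow s(\rho)\quad(t\uparrow\infty).
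\end{equation}

The center $Z$ of $N$, with the action $\theta$, is the \emph{flow of weights}. Write $Z=L^\infty(X,\nu)$ with $\nu$ $\sigma$-finite. A projection $e\in N$ with $\tau(e)<\infty$ is called $\tau$-finite. Its dimension $\dim e\in L^1(\nu)_+$ is defined by
\[
\tau(ez)=\int z\,\dim e\;d\nu\qquad(z\in Z).
\]
Put $D_\rho=\dim e_\rho$. Define operators $T_t$ on $L^1(\nu)$ by
\[
\int\theta_t(z)\,T_tg\;d\nu=t\int zg\;d\nu\qquad(z\in Z).
\]
Then $T_tg=j_t\,\theta_t(g)$ for a measurable function $j_t:X\to(0,\infty)$. Moreover $\dim\theta_t(e)=T_t\dim e$, and in particular $D_{t\rho}=T_tD_\rho$.

\begin{theorem}[Haagerup--St{\o}rmer \cite{HS}]\label{thm:HS}
\leavevmode
\begin{enumerate}
\item[(i)] Formula \eqref{HSformula} holds for all $\rho,\sigma\in M_*^+$. In particular, $\sigma\in\cU_\rho$ if and only if $D_\sigma=D_\rho$.
\item[(ii)] If $M$ is of type $\mathrm{III}$, a function $g\in L^1(\nu)_+$ is of the form $D_\rho$ if and only if $T_tg\ge g$ for all $t\ge1$.
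\end{enumerate}
\end{theorem}

We call two $\tau$-finite projections $e,e'$ \emph{nested} if there is a projection $z\in Z$ with $ze\le ze'$ and $z^\perp e'\le z^\perp e$. This is equivalent to
\begin{equation}\label{nested}
ee'=e'e\quad\text{and}\quad\dim(ee')=\min(\dim e,\dim e').
\end{equation}
Indeed, if \eqref{nested} holds, one can take for $z$ the indicator of $\{\dim e\le\dim e'\}$. For nested projections we have $\tau(|e-e'|)=\|\dim e-\dim e'\|_1$. Also $ee'=ze+z^\perp e'$ is nested with every projection that is nested with both $e$ and $e'$. By induction, pairwise nested projections satisfy
\begin{equation}\label{nested2}
\dim(e_1\cdots e_k)=\min_i\dim e_i .
\end{equation}

\subsection{Almost invariant unitaries}

Let $\omega\in M_*^+$ be faithful, let $\xi$ be its vector in the positive cone of the standard form, and write $[x,\xi]=x\xi-\xi x$. The Araki--Powers--St{\o}rmer inequality gives $\|[w,\xi]\|^2\le\|w\omega w^*-\omega\|$ for every unitary $w$.

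\begin{lemma}[{\cite[Lemmas 4--6]{LLSW}}]\label{lem:LLSW}
\leavevmode
\begin{enumerate}
\item[(i)] If $\omega$ is a state, every $w\in\U(M)$ can be written as $\zeta\exp(ia)$, where $\zeta\in\mathbb C$, $|\zeta|=1$, $a=a^*\in M$, $\|a\|\le\pi$ and $\|[a,\xi]\|^2\le2\pi\|[w,\xi]\|$.
\item[(ii)] For each $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For every $a=a^*\in M$ with $\|a\|\le\pi$ there is $b=b^*\in M$ with
\[
\|(b-a)\xi\|\le C_\varepsilon\|[a,\xi]\|,\qquad \pm\big(\exp(ib)\,\omega\exp(-ib)-\omega\big)\le\varepsilon\omega .
\]
\end{enumerate}
\end{lemma}

Part (i) is obtained by averaging over the branch cut of the logarithm. In (ii), $b$ is a Gaussian average of $a$ along the modular group.

\section{Main results}\label{sec:main}

The list of eigenvalues of a density matrix is the inverse of the counting function $D_\rho$. Both functions are marginals of the area measure on the region under the graph of $D_\rho$. The second marginal has a meaning in every von Neumann algebra, as follows.

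Let $\B=L^\infty(X\times(0,\infty),m)$, where $m=\nu\otimes dr$. For $g\in L^1(\nu)_+$, let $\chi(g)\in\B$ be the indicator of $\{(x,r):r<g(x)\}$. Let $\Theta_t$ be the automorphism of $\B$ that first applies $\theta_t\otimes\mathrm{id}$ and then substitutes $r/j_t(x)$ for $r$. It extends $\theta_t|_Z$, and $\Theta_t\chi(g)=\chi(T_tg)$. The projections $\chi(g)$ generate $\B$ and are closed under products. Hence $\Theta$ is a group action and $m\circ\Theta_t=tm$.

\begin{definition}
Let $\W$ be the fixed point algebra of $\Theta$. For $\rho\in M_*^+$ put $\chi_\rho=\chi(D_\rho)$ and
\[
\ld(\rho)(a)=m(\chi_\rho\,a)\qquad(a\in\W).
\]
We say that $\rho,\sigma\in M_*^+$ are \emph{aligned} if $e_\rho$ and $e_{t\sigma}$ are nested for every $t>0$.
\end{definition}

A change of $\nu$ only rescales the fibers $\{x\}\times(0,\infty)$, so the construction is canonical. The passage from $Z$ to $\W$ is the one by which Vaes and Verjans \cite[Section 3]{VV} define the adjoint of an ergodic flow.

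We have $\ld(\rho)(1)=\rho(1)$. Since $\Theta_t\chi_\rho=\chi_{t\rho}$, we also have $\ld(t\rho)=t\ld(\rho)$. By Theorem \ref{thm:HS}(i), $\ld$ is constant on $\cU_\rho$. If $\rho$ and $\sigma$ are aligned, applying $\theta$ shows that all the projections $e_{s\rho}$ and $e_{t\sigma}$ are pairwise nested. For matrices, alignment means that one orthonormal basis diagonalizes both with decreasing eigenvalues.

\begin{example}\label{ex:factors}
(a) Let $M$ be a semifinite factor, and identify states with density operators. Then $N=M\mathbin{\bar\otimes}L^\infty((0,\infty),dx)$, $(\theta_ty)(x)=y(x/t)$ and $h_\rho(x)=\rho/x$. Thus $D_\rho(x)=\Tr1_{(x,\infty)}(\rho)$ and $j_t=1$. The algebra $\W$ consists of the functions of $r$, and the density of $\ld(\rho)$ is the spectral scale of $\rho$. For matrices it takes the value $\lambda_i^\downarrow(\rho)$ on $(i-1,i)$.

(b) For a factor of type $\mathrm{III}_1$ we have $Z=\mathbb C$ and $j_t=t$, so $\W=\mathbb C$.

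(c) Let $M$ be a factor of type $\mathrm{III}_\lambda$, $0<\lambda<1$. Then $Z$ consists of the bounded functions on $(0,\infty)$ with $z(\lambda x)=z(x)$, and $(\theta_tz)(x)=z(x/t)$. Take $X=[\lambda,1)$ and $\nu=dx$, and extend each $g\in L^1(\nu)$ by $g(\lambda x)=g(x)/\lambda$. Then $T_tg(x)=g(x/t)$. By Theorem \ref{thm:HS}(ii), the $D_\rho$ are exactly the nonnegative decreasing functions of this kind.

The algebra $\B$ consists of the functions on $(0,\infty)^2$ invariant under $(x,r)\mapsto(\lambda x,r/\lambda)$. The measure $m$ is area on any fundamental domain, and $\Theta$ dilates $x$ only. Using the domain $\lambda\le r<1$, we find that $\W=L^\infty[\lambda,1)$ and that the density of $\ld(\rho)$ is the generalized inverse of $D_\rho$. As $\rho$ runs over the states, this gives exactly the decreasing probability densities $g$ on $[\lambda,1)$ with $\lambda\sup g\le\inf g$.
\end{example}

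\begin{theorem}\label{thm:main}
Let $M$ be a $\sigma$-finite von Neumann algebra.
\begin{enumerate}
\item[(a)] For all states $\rho,\sigma$ of $M$ we have $(\rho,\sigma)\succeq(\ld(\rho),\ld(\sigma))$.
\item[(b)] There is a channel $\Gamma$ from $\W$ to $M$ such that $\rho^\downarrow:=\Gamma(\ld(\rho))$ belongs to $\cU_\rho$ for every state $\rho$. The states $\rho^\downarrow$ are pairwise aligned, and $\rho^\downarrow$ is faithful whenever $\rho$ is.
\item[(c)] For every divergence $S$ and all states $\rho,\sigma$,
\[
\min_{\rho'\in\cU_\rho,\ \sigma'\in\cU_\sigma}S(\rho'\|\sigma')=S(\rho^\downarrow\|\sigma^\downarrow)=S\big(\ld(\rho)\|\ld(\sigma)\big).
\]
\end{enumerate}
\end{theorem}

Divergences are unitarily invariant. So if $S$ is jointly norm-continuous on the states of $M$, part (c) gives \eqref{answer} at once. The next theorem needs no continuity of the divergence and no growth condition on $f$.

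\begin{theorem}\label{thm:orbit}
Let $f:(0,\infty)\to\mathbb R$ be convex and let $S_f$ be a quantum $f$-divergence. For all faithful states $\rho,\sigma$ of $M$,
\[
\inf_{u\in\U(M)}S_f(\rho\|u^*\sigma u)=S_f\big(\ld(\rho)\|\ld(\sigma)\big).
\]
\end{theorem}

Some assumption on supports is necessary. In a factor of type $\mathrm{III}_1$, let $\rho$ be faithful and $\sigma$ not. For the relative entropy, the left side is then $+\infty$ and the right side is $0$.

\begin{theorem}\label{thm:equality}
Let $f$ be strictly convex and let $S_f$ be a quantum $f$-divergence. Let $\rho,\sigma$ be states with $S_f(\ld(\rho)\|\ld(\sigma))<\infty$. Then
\[
S_f(\rho\|\sigma)=S_f\big(\ld(\rho)\|\ld(\sigma)\big)
\]
if and only if $\rho$ and $\sigma$ are aligned.
\end{theorem}

\begin{corollary}\label{cor:diameter}
Let $M$ be a factor of type $\mathrm{III}_\lambda$, $0<\lambda<1$. For every quantum $f$-divergence,
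\begin{equation}\label{diameter}
\max_{\rho,\sigma\ \mathrm{faithful}}\ \inf_{u\in\U(M)}S_f(\rho\|u^*\sigma u)
=\max_{1\le c\le1/\lambda}\frac{(1-\lambda c)f(c)+(c-1)f(\lambda c)}{(1-\lambda)c}.
\end{equation}
In particular, the diameter in relative entropy is $\kappa-1-\log\kappa$, where $\kappa=\lambda\log(1/\lambda)/(1-\lambda)$. The smallest value of $\sup_u\Fid(\rho,u^*\sigma u)$ over all states is $2\lambda^{1/4}/(1+\lambda^{1/2})$.
\end{corollary}

\begin{proof}
Every nonzero projection of $M$ is equivalent to $1$, so every state has the same $D_\rho$ as some faithful state. By Theorem \ref{thm:orbit}, we must maximize the classical $S_f$ over pairs of densities from Example \ref{ex:factors}(c). Among these densities are
\[
g_a=\frac{1_{[\lambda,a)}+\lambda1_{[a,1)}}{a(1-\lambda)},\qquad\lambda<a\le1 .
\]
Any admissible $g$ equals $\inf g+\int1_{[\lambda,a)}\,\mu(da)$ almost everywhere, for a positive measure $\mu$ of mass $|\mu|\le(\lambda^{-1}-1)\inf g$. Hence
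\[
g=\int ag_a\,\mu(da)+\big((1-\lambda)\inf g-\lambda|\mu|\big)g_1
\]
is a mixture of the $g_a$. By joint convexity, it suffices to consider pairs $(g_a,g_b)$.

The ratio $g_a/g_b$ takes values in $\{c,\lambda c\}$ for some $c\in[1,1/\lambda)$, and $c=1/a$ when $b=1$. The ratio has mean $1$ under $g_b$, which determines the probabilities of the two values. So $S_f(g_a\|g_b)$ is the fraction in \eqref{diameter}. That fraction has the same value at $c=1/\lambda$ as at $c=1$, and \eqref{diameter} follows.

For $f(x)=x\log x$ the fraction is $\log c-\kappa(c-1)$, which is largest at $c=1/\kappa$. For $f(x)=-\sqrt x$ it is $-(1+c\sqrt\lambda)/(\sqrt c\,(1+\sqrt\lambda))$, which is largest at $c=\lambda^{-1/2}$. The fidelity is norm-continuous, so for it \eqref{answer} also covers nonfaithful states.
\end{proof}

For $f(x)=|x-1|$, formula \eqref{diameter} gives the value $2(1-\sqrt\lambda)/(1+\sqrt\lambda)$ of \cite{CHS}.

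\begin{corollary}\label{cor:local}
Let $M$ act on a Hilbert space $\mathcal H$, and let the unit vectors $\xi,\eta$ induce the states $\rho,\sigma$ on $M$. Then
\begin{equation}\label{overlap}
\sup_{u\in\U(M),\ u'\in\U(M')}|\langle\xi,uu'\eta\rangle|=\Fid\big(\ld(\rho),\ld(\sigma)\big).
\end{equation}
Suppose now that $M$ is a factor of type $\mathrm{III}_\lambda$, $0<\lambda<1$. Consider \eqref{overlap} for the algebra $M\otimes\mathbb M_k\otimes1$ and the vectors $\Omega\otimes\Psi$ and $\Omega\otimes\Phi$, where $\Omega\in\mathcal H$ and $\Psi,\Phi\in\mathbb C^k\otimes\mathbb C^k$ are unit vectors and $\Phi$ is a product vector. The infimum of this embezzlement fidelity over $\Omega$, $k$ and $\Psi$ is
\[
\frac{2\lambda^{1/4}}{1+\lambda^{1/2}} .
\]
\end{corollary}

\begin{proof}
By Uhlmann's theorem in the form of \cite{Al}, the supremum over $u'$ is $\Fid(\rho,u\sigma u^*)$. So \eqref{overlap} is \eqref{answer} for the norm-continuous divergence $-\Fid$.

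The factor $M\otimes\mathbb M_k$ is again of type $\mathrm{III}_\lambda$, so Corollary \ref{cor:diameter} gives the lower bound. Every state of a type III factor is a vector state, so we can choose $\Omega$ whose state $\omega$ has $\ld(\omega)=g_1\,dr$. Let $\Psi$ be maximally entangled. In the core $N\otimes\mathbb M_k$, the two states have the functions $kD_\omega(kx)$ and $D_\omega(x)$. Their generalized inverses are $g_a$ and $g_1$, where $a\in(\lambda,1]\cap k\lambda^{\mathbb Z}$. The numbers $\log k$ are dense modulo $\log\lambda$, so $a$ comes arbitrarily close to $\lambda^{1/2}$.
\end{proof}

\section{Proof of main results}\label{sec:proofs}

Claims \ref{cl:lattice} and \ref{cl:test} construct the measurement. Claims \ref{cl:prepare} and \ref{cl:section} construct the channel $\Gamma$. Claim \ref{cl:order} is the approximation needed for Theorem \ref{thm:orbit}.

\begin{claim}\label{cl:lattice}
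Let $(e_s)_{s>0}$ and $(e'_s)_{s>0}$ be increasing families of $\tau$-finite projections in a von Neumann algebra with a faithful normal semifinite trace $\tau$. Put
\[
p=\bigvee_{s>0}\big(e_s\wedge(e'_s)^\perp\big),\qquad e=e_1,\qquad e'=e'_1 .
\]
Then $\tau(pe)-\tau(pe')\ge\tau(e\wedge e'^\perp)$. If equality holds, $p$ commutes with $e$ and $e'$.
\end{claim}

\begin{proof}
Put $a=p\wedge e$, $b=p\wedge e'^\perp$ and $q=e\wedge e'^\perp$. The projection $e_s\wedge(e_s')^\perp$ lies under $a$ if $s\le1$ and under $b$ if $s\ge1$. Hence $p=a\vee b$. Since $q\le p$, we also have $a\wedge b=q$. Kaplansky's formula gives $\tau(p-b)=\tau(a)-\tau(q)<\infty$. Now
\begin{align*}
\tau(pe)&=\tau(a)+\tau\big((p-a)e\big),\\
\tau(pe')&=\tau\big((p-b)e'\big)=\tau(a)-\tau(q)-\tau\big((p-b)e'^\perp\big).
\end{align*}
Subtracting, we obtain
\[
\tau(pe)-\tau(pe')=\tau(q)+\tau\big((p-a)e\big)+\tau\big((p-b)e'^\perp\big).
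\]
The trace of a product of two projections is nonnegative, and it vanishes only if the product does. This proves the inequality. In the case of equality, $pe=a$ and $pe'^\perp=b$ are self-adjoint, so $p$ commutes with $e$ and $e'$.
\end{proof}

For states $\rho,\sigma$ and $t>0$, define
\begin{equation}\label{test}
p_t=\bigvee_{s>0}\big(e_{s\rho}\wedge e_{st\sigma}^\perp\big),\qquad H(t)=\int(D_\rho-D_{t\sigma})_+\,d\nu .
\end{equation}

\begin{claim}\label{cl:test}
The projections $p_t$ belong to $M$ and decrease with $t$. Moreover,
\begin{equation}\label{chain}
\rho(p_t)-t\sigma(p_t)\ \ge\ \tau(e_\rho\wedge e_{t\sigma}^\perp)\ \ge\ H(t)\ =\ E_t\big(\ld(\rho)\|\ld(\sigma)\big).
\end{equation}
\end{claim}

\begin{proof}
By \eqref{core}, the dual action permutes the terms of the supremum in \eqref{test}. So it fixes $p_t$, that is, $p_t\in M$. Each term decreases with $t$.

By \eqref{core} again, $\rho(p_t)-t\sigma(p_t)=\tau(p_te_\rho)-\tau(p_te_{t\sigma})$, and the first inequality is Claim \ref{cl:lattice}. Next,
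\[
e_\rho-e_\rho\wedge e_{t\sigma}^\perp\ \sim\ e_\rho\vee e_{t\sigma}^\perp-e_{t\sigma}^\perp\ \le\ e_{t\sigma}.
\]
Thus $\dim(e_\rho\wedge e_{t\sigma}^\perp)\ge(D_\rho-D_{t\sigma})_+$, which gives the second inequality.

Finally, for $a\in\W$ with $0\le a\le1$,
\[
\ld(\rho)(a)-t\ld(\sigma)(a)=m\big((\chi_\rho-\chi_{t\sigma})a\big)\le m(\chi_\rho\chi_{t\sigma}^\perp)=H(t).
\]
The projection $\bigvee_s\chi_{s\rho}\chi_{st\sigma}^\perp$ lies in $\W$. By Claim \ref{cl:lattice}, applied in $(\B,m)$, it attains this bound.
\end{proof}

\begin{claim}\label{cl:prepare}
Let $\mathcal F$ be a nonempty set of pairwise aligned states. There is a channel $\Gamma$ from $\W$ to $M$ with $\Gamma(\ld(\rho))=\rho$ for all $\rho\in\mathcal F$. If $\mathcal F$ contains a faithful state, there is also a normal conditional expectation $\mathcal E$ of $M$ onto a unital abelian von Neumann subalgebra $M_0$ with $\rho\circ\mathcal E=\rho$ for all $\rho\in\mathcal F$.
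\end{claim}

\begin{proof}
Let $z\in Z$ and $k\ge1$, and let $\omega_1,\dots,\omega_k$ be positive multiples of members of $\mathcal F$. By \eqref{nested2},
\begin{equation}\label{moments}
\tau(z\,e_{\omega_1}\cdots e_{\omega_k})=\int z\,\min_iD_{\omega_i}\,d\nu=m(z\,\chi_{\omega_1}\cdots\chi_{\omega_k}).
\end{equation}
The products on the two sides span commutative $*$-algebras. Let $N_0\subset N$ and $\B_0\subset\B$ be their weak closures, whose units may be smaller than $1$. The traces are semifinite on $N_0$ and $\B_0$, and the two spans are dense in the respective $L^2$-spaces.

By \eqref{moments}, matching corresponding products defines a unitary operator from $L^2(\B_0,m)$ onto $L^2(N_0,\tau)$. It intertwines the multiplications by corresponding products. Hence it implements a trace-preserving $*$-isomorphism $\iota:\B_0\to N_0$. Checking on products, we see that $\iota\circ\Theta_t=\theta_t\circ\iota$.

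Let $\mathcal E:N\to N_0$ be the normal conditional expectation determined by $\tau(\mathcal E(x)y)=\tau(xy)$ for $y\in L^1(N_0,\tau)$. It commutes with $\theta$, because $\theta$ preserves $N_0$ and scales $\tau$. Therefore $\Lambda=\iota^{-1}\circ\mathcal E$ maps $M$ into $\W$. For $\rho\in\mathcal F$ and $x\in M$,
\[
\ld(\rho)(\Lambda(x))=\tau(e_\rho\mathcal E(x))=\tau(e_\rho x)=\rho(x).
\]
The map $\Lambda$ is normal and completely positive, and $\Lambda(1)$ is a projection. Adding $x\mapsto\omega(x)(1-\Lambda(1))$, for any state $\omega$, makes it unital without affecting the last identity. Let $\Gamma$ be its predual.

If $\mathcal F$ contains a faithful state, then $1\in N_0$ by \eqref{core}. In that case take $M_0=N_0\cap M$ and restrict $\mathcal E$ to $M$.
\end{proof}

\begin{claim}\label{cl:section}
There is a map $\rho\mapsto\rho^\downarrow$ of $M_*^+$ into itself such that $D_{\rho^\downarrow}=D_\rho$, the functionals $\rho^\downarrow$ are pairwise aligned, and $\rho^\downarrow$ is faithful whenever $\rho$ is.
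\end{claim}

\begin{proof}
The statement passes to countable direct sums and does not depend on the choice of $\nu$. We may therefore assume that $M$ is of type $\mathrm I_n$ with $n\le\aleph_0$, $\mathrm{II}_1$, $\mathrm{II}_\infty$ or $\mathrm{III}$. It need not be a factor.

For a totally ordered set $\mathcal C$ of projections of $N$, let $\mathcal L_0$ be the set of $\tau$-finite projections of the form $\sum_{i=1}^kz_ic_i$. Here $c_i\in\mathcal C$, and the $z_i$ are mutually orthogonal projections in $Z$. We first find a set $\mathcal C$ with $\theta_t(\mathcal C)=\mathcal C$ for all $t$ such that
\begin{equation}\label{rich}
\bigvee\mathcal L_0=1,\qquad\text{and every $D_\rho$ lies in the $L^1$-closure of $\dim\mathcal L_0$}.
\end{equation}

\emph{Step 1: the semifinite types.} According to the type, let $I$ be $\{0,\dots,n\}$, $\{0,1,2,\dots\}$, $[0,1]$ or $[0,\infty)$. There are a faithful normal extended center-valued trace $\Tr$ on $M$ and increasing projections $(c_r)_{r\in I}$ in $M$, with supremum $1$, such that $\Tr c_r=r$. In type I these are sums of diagonal matrix units. In type $\mathrm{II}_1$ they come from repeated halving. In type $\mathrm{II}_\infty$ we use that $M$ is the tensor product of a type $\mathrm{II}_1$ algebra with $B(\ell^2)$.

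We have $N=M\mathbin{\bar\otimes}L^\infty(0,\infty)$, and we can choose $\nu$ so that $\dim$ is given by $\Tr\otimes\,\mathrm{id}$. Then $\dim(zc_r)=rz$ for projections $z\in Z$ of finite measure, and $D_\rho$ takes its values in $I$. Since $D_\rho$ is an increasing limit of $I$-valued simple functions, $\mathcal C=\{c_r:r\in I\}$ satisfies \eqref{rich}. It is fixed pointwise by $\theta$.

\emph{Step 2: type III.} Let $\omega_0$ be a faithful state. The map $s\mapsto D_{s\omega_0}$ is increasing with $\int D_{s\omega_0}\,d\nu=s$, so it is norm-continuous. Put $g=\int_1^2D_{s\omega_0}\,ds/s$. Then
\begin{equation}\label{smooth}
T_tg=\int_1^2D_{st\omega_0}\,\frac{ds}s=\int_t^{2t}D_{s\omega_0}\,\frac{ds}s
\end{equation}
increases with $t$. By Theorem \ref{thm:HS}(ii), $g=D_\omega$ for some $\omega\in M_*^+$.

Central projections $z$ of $M$ lie in $Z$, and so $\omega(z)=\int zg\,d\nu\ge\omega_0(z)$. Thus $s(\omega)$ has central support $1$. Since $M$ is $\sigma$-finite and of type III, there is $v\in M$ with $v^*v=s(\omega)$ and $vv^*=1$. Replacing $\omega$ by $v\omega v^*$ does not change $D_\omega$, so we may assume that $\omega$ is faithful. Put $\mathcal C=\{e_{t\omega}:t>0\}$. By \eqref{core}, this set is $\theta$-invariant and has supremum $1$.

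Choose versions of the functions $D_{s\omega_0}(x)$ that are finite and increasing in $s$ for each $x$, first for rational $s$ and then by taking left limits. By \eqref{smooth}, $t\mapsto D_{t\omega}(x)$ is then continuous and increasing. It tends to $0$ almost everywhere as $t\to0$, because its integral is $t\omega(1)$. It tends to $\infty$ almost everywhere as $t\to\infty$. Otherwise some nonzero projection $z\in Z$ would satisfy $\tau(z)=\lim_t\tau(ze_{t\omega})<\infty$. This is impossible, because $N\supset M$ is properly infinite.

Let $t_1,t_2,\dots$ enumerate the positive rationals. For almost every $x$, the numbers $D_{t_i\omega}(x)$ are therefore dense in $[0,\infty)$. Let $g_k(x)$ be the largest of $0,D_{t_1\omega}(x),\dots,D_{t_k\omega}(x)$ that does not exceed $D_\rho(x)$. Then $g_k\in\dim\mathcal L_0$ and $g_k\uparrow D_\rho$. This proves \eqref{rich}.

\emph{Step 3: construction of $\rho^\downarrow$.} Since $\mathcal C$ is totally ordered, the elements of $\mathcal L_0$ are pairwise nested. Let $\mathcal L$ be the closure of $\mathcal L_0$ in $L^1(N,\tau)$. It is a $\theta$-invariant set of $\tau$-finite projections. They are pairwise nested, because \eqref{nested} passes to limits. So $\dim$ is an isometry on the complete set $\mathcal L$. By \eqref{rich}, there is a unique $\ell_\rho\in\mathcal L$ with $\dim\ell_\rho=D_\rho$.

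Uniqueness gives $\theta_t(\ell_\rho)=\ell_{t\rho}$. By \eqref{nested}, $\ell_{t\rho}$ increases with $t$. Since $\tau(\ell_{t\rho})=t\rho(1)$, it is strongly continuous in $t$ and tends to $0$ as $t\to0$. Hence there is a positive $\tau$-measurable operator $h$ with
\[
1_{(1/t,\infty)}(h)=\ell_{t\rho}\qquad(t>0).
\]
Comparing spectral projections, we find $\theta_s(h)=sh$. Thus $h=h_{\rho^\downarrow}$ for some $\rho^\downarrow\in M_*^+$, and $e_{t\rho^\downarrow}=\ell_{t\rho}$. This gives the first two assertions.

Suppose that $\rho$ is faithful, and let $e\in\mathcal L$. Let $z_t\in Z$ be the indicator of $\{\dim e\le D_{t\rho}\}$. Then
\[
\tau(e\,\ell_{t\rho})=\tau(z_te)+\tau(z_t^\perp e_{t\rho})\ge\tau(e\,e_{t\rho})\longrightarrow\tau(e)\qquad(t\to\infty).
\]
Hence $e\le s(\rho^\downarrow)$. By \eqref{rich}, $\rho^\downarrow$ is faithful.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
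Let $\A\subset M$ be the von Neumann algebra generated by $1$ and the projections $p_t$. By Claim \ref{cl:test}, it is abelian and
\[
E_t(\rho|_\A\|\sigma|_\A)\ge E_t\big(\ld(\rho)\|\ld(\sigma)\big)\qquad(t>0).
\]
Restriction to $\A$ is a channel, so Lemma \ref{lem:classical}(i) gives (a).

For (b), take the states $\rho^\downarrow$ of Claim \ref{cl:section}. They satisfy $\ld(\rho^\downarrow)=\ld(\rho)$, and $\rho^\downarrow\in\cU_\rho$ by Theorem \ref{thm:HS}(i). Apply Claim \ref{cl:prepare} to the set of all of them.

For $\rho'\in\cU_\rho$ and $\sigma'\in\cU_\sigma$, parts (a) and (b) give
\[
S(\rho'\|\sigma')\ge S\big(\ld(\rho)\|\ld(\sigma)\big)\ge S(\rho^\downarrow\|\sigma^\downarrow).
\]
The choice $(\rho',\sigma')=(\rho^\downarrow,\sigma^\downarrow)$ is allowed, and (c) follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:equality}}]
If $\rho$ and $\sigma$ are aligned, equality follows from Claim \ref{cl:prepare} and Theorem \ref{thm:main}(a).

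Conversely, assume equality, and let $\A_1$ be an abelian von Neumann algebra with $\A\subset\A_1\subset M$. By Claim \ref{cl:test}, $E_t(\rho|_{\A_1}\|\sigma|_{\A_1})\ge H(t)$ for all $t$. By data processing,
\[
S_f(\rho|_{\A_1}\|\sigma|_{\A_1})\le S_f\big(\ld(\rho)\|\ld(\sigma)\big)<\infty .
\]
The measure $f''$ charges every open interval. So Lemma \ref{lem:classical}(ii) and continuity in $t$ give
\begin{equation}\label{tight}
E_t(\rho|_{\A_1}\|\sigma|_{\A_1})=H(t)\qquad(t>0).
\end{equation}

With $\A_1=\A$, this forces equality throughout \eqref{chain}. By Claim \ref{cl:lattice}, $p_t$ commutes with $e_\rho$ and $e_{t\sigma}$. By \eqref{core}, $\A$ therefore lies in the centralizers of $\rho$ and $\sigma$. It follows that the support of $(\rho-t\sigma)_+$ commutes with $\A$. Adjoining this support to $\A$ and using \eqref{tight} again, we get
\[
E_t(\rho\|\sigma)=H(t)=(\rho-t\sigma)(p_t).
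\]
Thus $p_t$ maximizes $\rho-t\sigma$ over the positive contractions. Consequently $\rho\ge t\sigma$ on $p_tMp_t$ and $\rho\le t\sigma$ on $p_t^\perp Mp_t^\perp$.

Put $\omega=\rho+\sigma$. Let $q_x=p_{x/(1-x)}$ for $0<x<1$, let $q_0=1$ and $q_1=0$, and put $a=\int_0^1q_x\,dx\in\A$. On the corner defined by $q_{i/n}-q_{(i+1)/n}$, both $\rho$ and $a\omega$ lie between $\frac in\omega$ and $\frac{i+1}n\omega$. These projections commute with all three functionals and sum to $1$. Hence $\pm(\rho-a\omega)\le\omega/n$ for every $n$, and so $\rho=a\omega$.

Since $a$ commutes with $h_\omega$, the operators $h_\rho=ah_\omega$ and $h_\sigma=(1-a)h_\omega$ have commuting spectral projections. Equality in \eqref{chain} now reads
\[
\tau(e_\rho e_{t\sigma})=\tau(e_\rho)-H(t)=\int\min(D_\rho,D_{t\sigma})\,d\nu .
\]
Since $\dim(e_\rho e_{t\sigma})\le\min(D_\rho,D_{t\sigma})$, these two functions are equal. By \eqref{nested}, $e_\rho$ and $e_{t\sigma}$ are nested.
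\end{proof}

It remains to pass from closed orbits to orbits. For $\omega=\varepsilon\rho'$, the next claim is the faithful case of \cite[Theorem 1]{LLSW}, and our iteration follows the one used there. We need the error to be dominated by both $\rho^\downarrow$ and $\sigma^\downarrow$, whose ratio may be unbounded. To achieve this we confine the $n$th correction to a corner of $M$.

\begin{claim}\label{cl:order}
Let $\rho,\rho'$ be faithful states with $\rho'\in\cU_\rho$, and let $q_n\uparrow1$ be projections in the centralizer of $\rho'$. Let $\omega\in M_*^+$, and suppose that for each $n$ there is $\delta_n>0$ with $\omega\ge\delta_nq_n\rho'q_n$. Then there is $u\in\U(M)$ with
\[
\pm(u\rho u^*-\rho')\le\omega .
\]
\end{claim}

\begin{proof}
Let $\xi$ be the vector of $\rho'$ in the positive cone.

\emph{Step 1.} Let $\varepsilon>0$ and $w\in\U(M)$, and let $q\neq0$ be a projection in the centralizer of $\rho'$. We construct a unitary $v\in qMq+\mathbb Cq^\perp$ with
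\begin{gather}
\pm(v\rho'v^*-\rho')\le\varepsilon\,q\rho'q,\label{local1}\\
\|(v-w)\xi\|\le C'_\varepsilon\|w\rho'w^*-\rho'\|^{1/4}+2\pi\|q^\perp\xi\|,\label{local2}
\end{gather}
where $C_\varepsilon'=\sqrt{2\pi}\,(C_\varepsilon+3)$.

Write $w=\zeta\exp(ia)$ as in Lemma \ref{lem:LLSW}(i). In the standard form of $qMq$, the vector of $q\rho'q$ is $q\xi=\xi q$, and $[qaq,q\xi]=q[a,\xi]q$. Apply Lemma \ref{lem:LLSW}(ii) to $qaq$ in this corner. It gives a self-adjoint $b\in qMq$ with $\|(b-qaq)\xi\|\le C_\varepsilon\|[a,\xi]\|$. Put $v=\zeta\exp(ib)$, with the exponential taken in $M$. Since $\rho'=q\rho'q+q^\perp\rho'q^\perp$, the lemma also gives \eqref{local1}.

From $a-qaq=q^\perp a+qaq^\perp$ and $\|a\|\le\pi$ we obtain
\[
\|(a-qaq)\xi\|\le\|[a,\xi]\|+2\pi\|q^\perp\xi\|.
\]
Left and right multiplications commute, so $\|\exp(ic)\xi-\xi\exp(ia)\|\le\|c\xi-\xi a\|$ for every self-adjoint $c\in M$. Using this for $c=b$ and $c=a$, we find
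\[
\|(v-w)\xi\|\le\|(b-a)\xi\|+2\|[a,\xi]\|\le(C_\varepsilon+3)\|[a,\xi]\|+2\pi\|q^\perp\xi\|.
\]
Since $\|[a,\xi]\|^2\le2\pi\|w\rho'w^*-\rho'\|^{1/2}$, this proves \eqref{local2}.

\emph{Step 2.} Passing to a subsequence and decreasing the $\delta_n$, we may assume that $2\pi\|q_n^\perp\xi\|\le2^{-n}$ and $\delta_n\le1$ for $n\ge1$. Put $\varepsilon_n=2^{-n-2}\delta_n$. Choose unitaries $u_n$ for which $\gamma_n=\|u_n\rho u_n^*-\rho'\|$ satisfies
\[
\gamma_n\le4^{-n},\qquad C'_{\varepsilon_n}(\gamma_n+\gamma_{n+1})^{1/4}\le2^{-n}.
\]
For $w_n=u_nu_{n+1}^*$ we have $\|w_n\rho'w_n^*-\rho'\|\le\gamma_n+\gamma_{n+1}$. Step 1, applied to $\varepsilon_n$, $w_n$ and $q_n$, gives unitaries $v_n$ with $\|(v_n-w_n)\xi\|\le2^{1-n}$.

Put $V_0=1$ and $V_n=v_1\cdots v_n$. We show by induction that
\begin{equation}\label{induction}
\pm(V_n\rho'V_n^*-\rho')\le\sum_{k=1}^n2\varepsilon_k\,q_k\rho'q_k .
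\end{equation}
Note that the right side is at most $\rho'/2$ and at most $\omega$. The unitary $V_{n-1}$ commutes with $q_n$, because $q_k\le q_n$ for $k<n$. So \eqref{local1} and the induction hypothesis give
\[
\pm V_{n-1}(v_n\rho'v_n^*-\rho')V_{n-1}^*\le\varepsilon_n\,q_nV_{n-1}\rho'V_{n-1}^*q_n\le2\varepsilon_n\,q_n\rho'q_n ,
\]
which is the induction step.

The unitaries $y_n=V_nu_{n+1}$ satisfy $y_n-y_{n-1}=V_{n-1}(v_n-w_n)u_{n+1}$. Hence
\[
\rho\big(|y_n-y_{n-1}|^2\big)=(u_{n+1}\rho u_{n+1}^*)\big(|v_n-w_n|^2\big)\le4^{1-n}+4\gamma_{n+1}\le5\cdot4^{-n}.
\]
Since $\rho$ is faithful, $y_n$ converges strongly to an isometry $u\in M$. Moreover $\|y_n\rho y_n^*-V_n\rho'V_n^*\|=\gamma_{n+1}\to0$. Thus \eqref{induction} gives $\pm(u\rho u^*-\rho')\le\omega$ and $u\rho u^*\ge\rho'/2$. The last inequality implies $\rho'(1-uu^*)=0$, so $u$ is unitary.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:orbit}}]
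Put $s_0=S_f(\ld(\rho)\|\ld(\sigma))$. The infimum is at least $s_0$ by Theorem \ref{thm:main}(c), so we may assume that $s_0<\infty$. We will prepare a pair of states in the two orbits from a classical pair, that is, by a reverse test in the sense of Matsumoto \cite{Ma}.

The states $\rho^\downarrow,\sigma^\downarrow$ are faithful and aligned. Take $M_0$ and $\mathcal E$ for this pair from Claim \ref{cl:prepare}, and write $M_0=L^\infty(\mu)$ with $\mu=\sigma^\downarrow|_{M_0}$. For $k\in L^1(\mu)_+$ put
\[
\omega_k(x)=\int k\,\mathcal E(x)\,d\mu\qquad(x\in M).
\]
The centralizer of each $\omega_k$ contains $M_0$. We have $\sigma^\downarrow=\omega_1$ and $\rho^\downarrow=\omega_g$ for a function $g$ with $0<g<\infty$. By data processing, $\int f(g)\,d\mu\le S_f(\rho^\downarrow\|\sigma^\downarrow)=s_0$.

At each point, let $k=2^{-i}\min(g,1)$, where $i\ge1$ is the least integer for which $F(g-k,1-k)\le f(g)+1$. Such an $i$ exists because $F$ is continuous on $(0,\infty)^2$. The function $k$ is measurable and strictly positive. By convexity of $F$,
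\begin{equation}\label{carve}
F(g-\varepsilon k,1-\varepsilon k)\le f(g)+\varepsilon\qquad(0<\varepsilon\le1).
\end{equation}

Let $q_n\in M_0$ be the indicator of $\{nk\ge\max(g,1)\}$. Then $q_n\uparrow1$, and $n\omega_k$ dominates both $q_n\rho^\downarrow q_n$ and $q_n\sigma^\downarrow q_n$. Claim \ref{cl:order}, with $\omega=\varepsilon\omega_k/4$, gives unitaries $u,v$ with
\[
u\rho u^*=\rho^\downarrow+\frac\varepsilon4\,\alpha,\qquad v\sigma v^*=\sigma^\downarrow+\frac\varepsilon4\,\beta,\qquad\pm\alpha\le\omega_k,\quad\pm\beta\le\omega_k .
\]
Here $\alpha(1)=\beta(1)=0$. With $c=\omega_k(1)$, the four functionals
\[
(\omega_k+\alpha)/c,\qquad(\omega_k-\alpha)/c,\qquad(\omega_k+\beta)/c,\qquad(\omega_k-\beta)/c
\]
are therefore states. Mixing them with the weights $P=(\frac38,\frac18,\frac14,\frac14)$ gives $(\omega_k+\alpha/4)/c$. Mixing them with $Q=(\frac14,\frac14,\frac38,\frac18)$ gives $(\omega_k+\beta/4)/c$.

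Consider the channel from the abelian algebra $M_0\oplus\mathbb C^4$ to $M$ which composes functionals on $M_0$ with $\mathcal E$ and sends the four atoms to these four states. It maps
\[
(g-\varepsilon k)\mu\oplus\varepsilon cP\longmapsto u\rho u^*,\qquad(1-\varepsilon k)\mu\oplus\varepsilon cQ\longmapsto v\sigma v^* .
\]
By unitary invariance, data processing and \eqref{carve},
\[
S_f(\rho\|u^*v\sigma v^*u)=S_f(u\rho u^*\|v\sigma v^*)\le s_0+\varepsilon+\varepsilon c\,S_f(P\|Q).
\]
The number $cS_f(P\|Q)$ is finite and independent of $\varepsilon$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For matrices, the minimum in \cite{MMPZ,NNL,ZF} is found by putting the eigenvalues of the two states in the same order. We have shown that this rule holds in every $\sigma$-finite von Neumann algebra, once the list of eigenvalues is replaced by the state $\ld(\rho)$ on $\W$. On closed orbits it holds for all divergences. On the orbits of faithful states it holds for all quantum $f$-divergences. The argument uses neither the matrix results nor operator convexity.

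Our proof does rely on the theorem of Haagerup and St{\o}rmer \cite{HS}. Their invariant $D_\rho$ and the invariant $\ld(\rho)$ are two marginals of the same measure $\chi_\rho m$. The two marginals give the same $L^1$-distances, so the norm does not distinguish between them. Other divergences do, and it is $\ld(\rho)$ that gives the correct value. In type $\mathrm{III}_1$ factors the algebra $\W$ is trivial, and Theorem \ref{thm:orbit} for the relative entropy reduces to the result of \cite{LLSW}. In the other type III factors it supplies the nonzero values. Corollary \ref{cor:local} gives the exact bipartite counterpart of the worst-case embezzlement error, which was computed in \cite{LSWW1} in the norm of one party's algebra.

Two limits of the results should be noted. First, although Theorem \ref{thm:main}(b) treats all states at once, part (a) fails for three states. Two orthogonal pure states of a qubit have the same $\ld$, while their average has a different one, and no linear map can reproduce this. Second, we have not studied the maximum, which is also considered in \cite{NNL}. On closed orbits in a properly infinite algebra that problem is trivial. Indeed, by Theorem \ref{thm:HS}(i), conjugation by two isometries with orthogonal ranges produces perfectly distinguishable states in $\cU_\rho$ and $\cU_\sigma$.

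\begin{thebibliography}{99}

\bibitem{Al} P. M. Alberti, \emph{A note on the transition probability over $C^*$-algebras}, Lett. Math. Phys. \textbf{7} (1983), 25--32.

\bibitem{Bl} D. Blackwell, \emph{Equivalent comparisons of experiments}, Ann. Math. Statist. \textbf{24} (1953), 265--272.

\bibitem{CHS} A. Connes, U. Haagerup and E. St{\o}rmer, \emph{Diameters of state spaces of type III factors}, Lecture Notes in Math. \textbf{1132}, Springer, 1985, 91--116.

\bibitem{CS} A. Connes and E. St{\o}rmer, \emph{Homogeneity of the state space of factors of type $\mathrm{III}_1$}, J. Funct. Anal. \textbf{28} (1978), 187--196.

\bibitem{CFLS} R. Correa da Silva, M. B. Fr\"ob, G. Lechner and L. Sangaletti, \emph{Integral representations of $f$-divergences for general von Neumann algebras}, arXiv:2607.05195.

\bibitem{HS} U. Haagerup and E. St{\o}rmer, \emph{Equivalence of normal states on von Neumann algebras and the flow of weights}, Adv. Math. \textbf{83} (1990), 180--262.

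\bibitem{Hi} F. Hiai, \emph{Quantum $f$-Divergences in von Neumann Algebras}, Springer, 2021.

\bibitem{HMT} F. Hiai, M. Mosonyi and M. Tomamichel, \emph{Hockey stick $f$-divergences}, arXiv:2607.08760.

\bibitem{HN} F. Hiai and Y. Nakamura, \emph{Distance between unitary orbits in von Neumann algebras}, Pacific J. Math. \textbf{138} (1989), 259--294.

\bibitem{LV} F. Liese and I. Vajda, \emph{On divergences and informations in statistics and information theory}, IEEE Trans. Inform. Theory \textbf{52} (2006), 4394--4412.

\bibitem{LLSW} R. Longo, L. van Luijk, A. Stottmeister and H. Wilming, \emph{Approximate unitary equivalence of normal states}, arXiv:2612.30990.

\bibitem{LSWW1} L. van Luijk, A. Stottmeister, R. F. Werner and H. Wilming, \emph{Embezzlement of entanglement, quantum fields, and the classification of von Neumann algebras}, arXiv:2401.07299.

\bibitem{LSWW2} L. van Luijk, A. Stottmeister, R. F. Werner and H. Wilming, \emph{Pure state entanglement and von Neumann algebras}, arXiv:2409.17739.

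\bibitem{MMPZ} D. Markham, J. A. Miszczak, Z. Pucha{\l}a and K. \.Zyczkowski, \emph{Quantum state discrimination: a geometric approach}, Phys. Rev. A \textbf{77} (2008), 042111.

\bibitem{Ma} K. Matsumoto, \emph{A new quantum version of $f$-divergence}, arXiv:1311.4722.

\bibitem{NNL} H. M. Nguyen, H. A. Nguyen and C. T. Le, \emph{Optimization of maximal quantum $f$-divergences between unitary orbits}, arXiv:2601.08268.

\bibitem{Ta} M. Takesaki, \emph{Theory of Operator Algebras I, II}, Springer, 1979 and 2003.

\bibitem{Te} M. Terp, \emph{$L^p$ spaces associated with von Neumann algebras}, Notes, University of Copenhagen, 1981.

\bibitem{To} E. Torgersen, \emph{Comparison of Statistical Experiments}, Cambridge University Press, 1991.

\bibitem{VV} S. Vaes and B. Verjans, \emph{Orbit equivalence superrigidity for type $\mathrm{III}_0$ actions}, arXiv:2205.15457.

\bibitem{Wi} H. Wielandt, \emph{An extremum property of sums of eigenvalues}, Proc. Amer. Math. Soc. \textbf{6} (1955), 106--110.

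\bibitem{ZF} L. Zhang and S.-M. Fei, \emph{Quantum fidelity and relative entropy between unitary orbits}, J. Phys. A \textbf{47} (2014), 055301.

\end{thebibliography}
\end{document}
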